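# NORMALIZED EQUILIBRIA AS REST POINTS OF NOISY PLAY IN LINEARLY CONSTRAINED GENERALIZED NASH GAMES: A CHARACTERIZATION OF THE LOGIT RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Nash game with shared constraints typically has a continuum of equilibria, and most numerical methods compute a normalized one. We ask when players who never see a multiplier come to rest at such a point. The players revise one at a time, each drawing a noisy best response from their own feasible set. A rest point is a point near which play with small noise $\varepsilon$ stays for any fixed multiple of $1/\varepsilon$ steps. For linear shared constraints we prove three results, none of which assumes monotonicity or a potential. First, every rest point of logit play is a normalized equilibrium whose weights are the players' precisions. So, almost surely, is every limit under slowly vanishing noise. Second, every strictly complementary normalized equilibrium of a smooth game is a rest point, provided that the responses are sufficiently regularized and a second-order condition holds on the span of the unilateral moves that keep the active constraints active. Both provisos are void if there are no such moves. Third, this property characterizes the logit rule among all memoryless, continuous, translation invariant interior response rules of linear growth whose noise level acts as a scale. Every other such rule drifts away from a strictly complementary normalized equilibrium in some game with linear costs. An example shows that the first result can fail for a convex quadratic constraint.

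**Key Words:** Generalized Nash equilibrium problem; Normalized equilibrium; Equilibrium selection; Logit response; Regularized best response; Entropy production

## 1 Introduction

In a *generalized Nash equilibrium problem* (GNEP) with shared constraints, $N$ players choose the blocks $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ that has to lie in a common set $X$. A point $x\in X$ is a *generalized Nash equilibrium* (GNE) if each block $x^\nu$ solves

$$\min_{y^\nu}\ \theta_\nu(y^\nu,x^{-\nu})\quad\text{s.t.}\quad y^\nu\in X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in X\}.\tag{1}$$

The survey [5] describes the history and the applications of this model.

Since there is typically a continuum of GNEs, a selection has to be made. The standard choice is Rosen's *normalized equilibrium* [19], at which the players' multipliers agree up to positive weights. Von Heusinger, Kanzow and Fukushima [9] compute it by applying Newton's method to a regularized fixed point equation; see [4] for a globalization. They also stress that the weights affect the solution and that their choice matters in practice [9, Remark 2.3]. The definition, however, compares the multipliers of different players, and nothing in (1) leads a player to make this comparison. Accordingly, the fixed point map of [9] optimizes over all blocks jointly. The fixed points of the players' separate regularized responses, used for instance in [6], are all the GNEs.

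The aim of this paper is to determine which kind of individual behaviour singles out the normalized equilibria, and what the weights then mean. We assume that the shared constraints are linear. The players revise one at a time and make random errors of size $\varepsilon$, without exchanging prices or leaving $X$. A *rest point* is a point that the play does not leave on the time scale $1/\varepsilon$. We prove the following.

- Under the logit rule, every rest point is a normalized equilibrium, and the weights are the players' precisions. The same holds almost surely for limits under slowly vanishing noise. No monotonicity, rank condition or nondegeneracy is needed (Theorem 3.5).
- Conversely, a strictly complementary normalized equilibrium of a smooth game is a rest point. If single players can move while keeping the active constraints active, this requires enough regularization and a second-order condition on the span of those moves (Theorem 4.4).
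- The logit rule is the only rule with the latter property among all memoryless, continuous, translation invariant interior rules of linear growth whose noise level acts as a scale (Theorem 5.5). No functional form is assumed, and deterministic rules are included.

Thus Rosen's condition on multipliers and the logit law of errors determine each other, within these limits.

Earlier justifications are of a different kind. Kulkarni and Shanbhag [11] give conditions under which the existence of a GNE implies that of an equally weighted normalized one, and Hall, Nax and Bolognani [8] choose the weights by fairness criteria. Learning and distributed schemes such as [20, 21] maintain multipliers explicitly. Selection by small perturbations goes back to Nash [17] and Young [22] for the division of one resource between two bargainers. In a potential game, unregularized logit play has a Gibbs stationary law, as Blume [2] observed, and hence concentrates at minimizers of the potential, which are normalized equilibria. Without a potential there is no such formula, and the general theory in [1] concerns finite games. The classical characterization of logit choice [14] uses axioms on a single decision maker, whereas ours uses only the outcome of play.

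The proofs borrow two ideas from statistical mechanics. One is that entropy production vanishes only under detailed balance, cf. [13]. The other is the Einstein relation between mobility and diffusivity, together with the martingale corrector behind it [10, 12]. The main difficulty is that a response is drawn from the player's whole feasible set. Steps of very different lengths therefore interact, also near degenerate vertices where each player is almost unable to move. For uniform sampling from a convex body, the related problem of escaping from the boundary is treated by other methods in [16].

Section 2 defines the play. Section 3 shows that it escapes from points that are not normalized, and Section 4 analyzes it near normalized equilibria. The logit rule is characterized in Section 5. Section 6 gives two examples of wrong selection, and Section 7 closes with some remarks.

We use the following notation. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $P_{\mathcal V}$ is the orthogonal projection onto a subspace $\mathcal V$. We regard $\mathbb R^{n_\nu}$ as a subspace of $\mathbb R^n$. For a matrix $A$, we denote by $A_I$ the rows in $I$, by $A_\nu$ the columns of player $\nu$, and by $A_{I\nu}$ their intersection. The integral of $F$ against a measure $\pi$ is $\pi(F)$. The letter $C$ denotes positive constants that may change from line to line.

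## 2 Normalized Equilibrium and Logit Play

The following assumption is in force except in Example 6.2.

**Assumption 2.1** *(a) We have $X=\{x\mid Ax\le b\}$ with $A\in\mathbb R^{m\times n}$, and there are points with $Ax<b$. These points are called interior.*

*(b) Each $\theta_\nu$ is continuously differentiable, and convex in $x^\nu$.*

Fix weights $\gamma_\nu>0$ and put $\Theta(x):=(\gamma_\nu\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$.

**Definition 2.2** *A point $x\in X$ is a* normalized equilibrium (NoE) *with weights $\gamma$ if there is a $\lambda\ge0$ with*

$$\Theta(x)+A^T\lambda=0,\qquad \lambda^T(b-Ax)=0.\tag{2}$$

In this case $x$ is a GNE with multipliers $\lambda^\nu=\lambda/\gamma_\nu$. By linear programming duality, (2) is equivalent to $\Theta(x)^T(y-x)\ge0$ for all $y\in X$.

Now fix revision probabilities $p_\nu>0$, a regularization parameter $\alpha\ge0$ and noise levels $\varepsilon_k>0$. *Logit play* is the following random sequence $(x^k)$ of interior points. At step $k$, a player $\nu$ is chosen with probability $p_\nu$, independently of the past. If $x$ is the current point, this player replaces $x^\nu$ by a draw from the density proportional to

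$$\exp\Big(-\frac1{\varepsilon_k}\Big[\gamma_\nu\theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2|y^\nu-x^\nu|^2\Big]\Big),\qquad y^\nu\in X_\nu(x^{-\nu}).\tag{3}$$

We assume that (3) is integrable, which is automatic if $\alpha>0$ or $X$ is bounded. For $\alpha=0$ this is the usual logit response, and $\gamma_\nu$ is the relative precision of player $\nu$. From now on, the weights of a NoE are these precisions.

**Definition 2.3** *A point $\bar x\in X$ is a* rest point *if the following holds for every $t>0$ and every $d$ such that $\bar x+\varepsilon d$ is interior for small $\varepsilon>0$. The play with constant noise $\varepsilon$ and $x^0=\bar x+\varepsilon d$ satisfies*

$$\max_{k\le t/\varepsilon}|x^k-\bar x|\to0\quad\text{in probability as }\varepsilon\to0 .$$

**Remark 2.4** To see the time scale, let two players with costs $-\lambda^\nu x^\nu$, $\lambda^\nu>0$, share the constraint $x^1+x^2\le1$, and let $\alpha=0$. Player $\nu$ leaves a slack with mean $\varepsilon/(\gamma_\nu\lambda^\nu)$. The player who leaves less gains an amount of order $\varepsilon$ per step, and this drift vanishes exactly if $\gamma_1\lambda^1=\gamma_2\lambda^2$. Here only the mean of the error matters. With several constraints its whole law matters, as Section 5 shows. ◊

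## 3 Escape from Points That Are Not Normalized

After magnification by $1/\varepsilon$, the play near a point is driven by almost linear costs. We first study this situation abstractly. Up to Proposition 3.4, $Y=\{x\mid Ax\le b\}$ is any polyhedron with an interior point, and $c=(c_\nu)$ is a vector such that $c^Tx$ is bounded below on $Y$.

A *$\delta$-chain* is an adapted sequence $x_0,x_1,\dots$ of interior points of $\tau Y$, where $\tau\ge1/\delta$ and $x_0$ are deterministic, that evolves as follows. Let $s=\tau b-Ax$ be the current slack. A player $\nu$ is chosen as before and adds to $x^\nu$ a vector $h$ with density proportional to

$$\exp(-c_\nu^Th-\varphi(h))\quad\text{on }Q:=\{h\mid A_\nu h\le s\}.$$

Here $\varphi$ is $\delta$-Lipschitz on $Q$ and may depend on $\nu$ and the past. Conditionally on the past, the remainder of a $\delta$-chain is again a $\delta$-chain. We define

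$$U(x):=c^Tx-\min_{y\in\tau Y}c^Ty,\qquad r(x):=\min\{1,s_1,\dots,s_m\},\qquad\psi(x):=-\log r(x).$$

A prime denotes the value after one step, and $\Delta:=U'-U=c_\nu^Th$.

**Lemma 3.1** *There are $\delta_0,C>0$ such that every step of a $\delta$-chain with $\delta\le\delta_0$ satisfies, conditionally on the past, for all $i$, $R>0$ and $0<u\le s_i/2$:*

*(a) $\mathbb P(\Delta>R)\le Ce^{-R/C}$;*

*(b) $\mathbb P(s_i'\le u)\le Cu(1+1/s_i)$;*

*(c) $\mathbb P(s_i'\le u,\ \Delta\ge-R)\le Cu(\delta+1/s_i)$ if $s_i>CR$.*

**Proof.** Fix $\nu$. Prescribing weak signs for the linear form $c_\nu^T$ and for the rows of $A_\nu$ defines finitely many polyhedral cones that cover $\mathbb R^{n_\nu}$. Let $\mathcal G$ be a finite set of unit vectors containing generators of each cone. Let $\delta_0\le 1$ be less than half of every nonzero $|c_\nu^Te|$, $e\in\mathcal G$.

For $h\in Q$, write $-h=\sum_e t_ee$ with $t_e\ge0$, using the generators of one cone only (a conformal decomposition, cf. [18]). No cancellation occurs when one of the linear forms is applied to this sum. Hence, for $0\le t\le t_e$, each slack at $h+te$ lies between its values at $h$ and at $0$, and so $h+te\in Q$. We say that $h$ has room $t_e$ in direction $e$. We treat each $e$ separately and condition on the line through $h$ parallel to $e$.

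(a) If $\Delta>R$, then for some $e$ with $c_\nu^Te<0$ the point $h$ has room $l:=R/(|\mathcal G||c_\nu^Te|)$. A shift by $le$ multiplies the density by at least $e^{l|c_\nu^Te|/2}$. The points with this room therefore have probability at most $e^{-R/(2|\mathcal G|)}$.

(b) If $s_i'\le s_i/2$, then for some $e$ with $(A_\nu e)_i<0$ the point $h$ has room $l:=s_i/(2|\mathcal G||(A_\nu e)_i|)$. The logarithm of the density decreases along $e$ at rate at most $L:=(c_\nu^Te)^++\delta$. At a point with room $l$, the conditional density is thus at most $(\int_0^le^{-Lt}dt)^{-1}\le L+1/l$. The set $\{0\le s_i'\le u\}$ meets the line in an interval of length $u/|(A_\nu e)_i|$. This gives (b).

(c) If the vector $e$ in (b) has $c_\nu^Te>0$, then $l\,c_\nu^Te\le-\Delta\le R$, which is impossible for $s_i>CR$. Hence $L=\delta$. □

Part (b) gives $\mathbb P(r'\le ur)\le Cu$. Thus, for some $a_0>0$ and conditionally on the past,

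$$\mathbb E\,e^{a_0(U'-U)^+}\le C,\qquad \mathbb E\,e^{a_0(\psi'-\psi)^+}\le C.\tag{4}$$

The next lemma explains where a common multiplier comes from.

**Lemma 3.2** *Let $E=E_1+\dots+E_N$ be a sum of subspaces of $\mathbb R^I$, let $\mathcal K:=\{s\in E\mid s>0\}$, and let $\lambda_\nu$ be a linear form on $E_\nu$. Let $s,s'$ be random points of $\mathcal K$, and let $\nu$ have law $p$ and be independent of $s$. Suppose that, given $(s,\nu)$, the point $s'$ has density proportional to $e^{-\lambda_\nu(s'-s)}$ on the fibre $(s+E_\nu)\cap\mathcal K$.*

*(a) If $s'$ and $s$ have the same law and $\Delta:=\lambda_\nu(s'-s)$ is integrable with $\mathbb E\Delta\ge0$, then all $\lambda_\nu$ are restrictions of one linear form on $E$ that is nonnegative on $\mathcal K$.*

*(b) Suppose that $I\ne\emptyset$, all $\lambda_\nu$ vanish, $\eta:=\log\min_is_i'$ is integrable, and $e^{-\eta}s'$ has the same law as $s$. Then $\mathbb E\eta>0$.*

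**Proof.** (a) The transition from $s$ to $s'$ preserves absolute continuity on $E$. Moreover, $N$ transitions in which every player moves once produce an absolutely continuous law from any point. An invariant law therefore has no singular part.

Let $\rho$ be the density of $s$, and let $\rho_\nu$ be that of $s'$ given $\nu$. Along the fibres we have $\rho_\nu(s)=\rho_\nu(s')e^\Delta$. Hence

$$\log\frac{\rho(s)}{\rho_\nu(s)}+\log\frac{\rho_\nu(s')}{\rho(s')}=\log\rho(s)-\log\rho(s')-\Delta .\tag{5}$$

Both terms on the left have integrable negative parts, and their means are averages of relative entropies. So $\log\rho(s)-\log\rho(s')$ has an integrable negative part. Being a difference of equally distributed variables, it then has mean zero: truncate $\log\rho$ at $\pm j$, and apply monotone convergence to the positive and negative parts of the difference.

Thus the mean of the left side of (5) is $-\mathbb E\Delta\le0$, which forces $\rho=\rho_\nu$ almost everywhere for all $\nu$. Consequently $\partial_e\rho=-\lambda_\nu(e)\rho$ on $\mathcal K$, in the sense of distributions, for all $e\in E_\nu$. Since these directions span $E$ and $\mathcal K$ is connected, $\rho$ is a multiple of $e^{-\lambda}$ for a linear form $\lambda$ that extends every $\lambda_\nu$. Integrability over the cone $\mathcal K$ gives $\lambda\ge0$ on $\mathcal K$.

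(b) The transition commutes with dilations, so it induces a chain on the slice $\{\min_is_i=1\}$. The law of $s$ is invariant for this chain, and it is absolutely continuous on the slice as in (a). Spread this law, and the law of $\tilde s:=e^{-\eta}s'$ given $\nu$, along rays by the measure $dt/t$. We obtain densities $\rho,\rho_\nu$ on $\mathcal K$ that are homogeneous of degree $-\dim E<0$. Their ratio is the likelihood ratio of the two laws on the slice, and $\rho_\nu$ is the average of $\rho$ over the fibres.

Hence $\rho_\nu(s)=\rho_\nu(s')=e^{-\eta\dim E}\rho_\nu(\tilde s)$, and (5) holds with $\tilde s$ in place of $s'$ and $\Delta=-\eta\dim E$. If $\mathbb E\eta\le0$, then $\rho=\rho_\nu$ for all $\nu$ as before. So $\rho$ is constant, which contradicts its homogeneity. □

We now transfer these facts to $\delta$-chains by compactness.

**Lemma 3.3** *Consider a sequence of $\delta$-chains with $\delta\to0$. For each chain let $t$ be independent of it and uniform on a deterministic interval of times whose length tends to infinity. Then neither of the following can occur:*

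*(a) $\psi(x_t)$ is tight, $U(x_t)\to\infty$ in probability, and $\liminf\mathbb E\max\{U(x_{t+1})-U(x_t),-R\}\ge0$ for all $R>0$.*

*(b) $\psi(x_t)\to\infty$ in probability, and $\liminf\mathbb E\max\{\psi(x_{t+1})-\psi(x_t),-R\}\ge0$ for all $R>0$.*

**Proof.** (a) Along a subsequence, the data $(s,\nu,s',\Delta)$ of step $t$ converge in law, with infinite values allowed. We use the same letters for the limit. Then $s$ and $s'$ have the same law, $s>0$ by tightness, and $\nu$ is independent of $s$. By (4) and the hypothesis, $\Delta$ is integrable and $\mathbb E\Delta\ge0$.

By Lemma 3.1(c), $s_i=\infty$ implies $s_i'=\infty$ almost surely. Since the laws agree, $s$ and $s'$ have the same set of finite coordinates almost surely. Choose a value $I$ of this set that has positive probability and on which $\Delta$ has nonnegative conditional mean. Put $E:=\operatorname{range}A_I$ and $E_\nu:=\operatorname{range}A_{I\nu}$. Before the limit we have $s_I\in\tau b_I+E$ with $\tau\to\infty$, so $b_I\in E$. On the chosen event we therefore have $s_I\in E$ and $s_I'-s_I\in E_\nu$.

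Fix $\nu$ and $e\in\mathbb R^{n_\nu}$. Shifting $h$ by $-e$ multiplies its density by $\exp(c_\nu^Te+O(\delta))$. In the limit this gives

$$\mathbb E[F(s,s'-A_\nu e,\Delta+c_\nu^Te)\mid\nu]=e^{c_\nu^Te}\,\mathbb E[F(s,s',\Delta)\mid\nu]\tag{6}$$

for all continuous $F$ with compact support in the open subset $\{s'>0,\ s'+A_\nu e>0,\ |\Delta|<\infty\}$ of the compactified space. Hence (6) holds for all bounded Borel functions that vanish off this set.

If $A_{I\nu}e=0$, take for $F$ the indicator of the chosen event to obtain $c_\nu^Te=0$. Thus $c_\nu^Th=\lambda_\nu(-A_{I\nu}h)$ for a linear form $\lambda_\nu$ on $E_\nu$, and $\Delta=\lambda_\nu(s_I'-s_I)$. Now (6) says that the conditional law of $s_I'$ given $(s,\nu)$, multiplied by $e^{\lambda_\nu(s_I'-s_I)}$, is invariant under translations within its fibre. It is therefore a multiple of Lebesgue measure, and Lemma 3.2(a) applies.

It follows that $c^Ty\ge0$ whenever $A_Iy\le0$. By Farkas' lemma, $c=-A_I^T\mu$ with $\mu\ge0$, and so $U\le\mu^Ts_I$ on $\tau Y$. But $s_I$ stays bounded with probability bounded away from zero, whereas $U(x_t)\to\infty$ in probability. This is a contradiction.

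(b) Here $r=r(x_t)$ and $r'$ tend to zero in probability. Pass to a limit of $\sigma:=s/r$, $\nu$, $\sigma':=s'/r$ and $\eta:=\log(r'/r)$. By (4) and the hypothesis, $\eta$ is integrable and $\mathbb E\eta\le0$. Moreover, $\eta=\log\min_i\sigma_i'$, and $e^{-\eta}\sigma'$ has the same law as $\sigma$.

Before the limit, Lemma 3.1(b) bounds the conditional probability of $\sigma_i'\le u$ by $Cu(r+1/\sigma_i)$ if $\sigma_i\ge2u$. So infinite coordinates again stay infinite. Choose a set $I$ of finite coordinates on which $\eta$ has nonpositive conditional mean. It is nonempty, since $\min_i\sigma_i=1$. Repeat the argument of (a) with the shifts $re$, for which the ratio of densities tends to one. It shows that $\sigma_I'$ is conditionally uniform on its fibre. This contradicts Lemma 3.2(b). □

The outcome is a Lyapunov function that is valid up to the boundary.

**Proposition 3.4** *There are $\kappa,\bar a>0$ and an integer $T\ge1/\delta_0$ such that $\Lambda:=U+\kappa\psi$ satisfies*

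$$\mathbb E\exp\big(a[\Lambda(x_T)-\Lambda(x_0)]\big)\le1-a/2\qquad(0<a\le\bar a)$$

*for every $(1/T)$-chain with $\Lambda(x_0)\ge T^3$.*

**Proof.** Write $\psi_t=\psi(x_t)$, and similarly $\Lambda_t$ and $\Delta_t$. We use the following consequence of Taylor's formula. If a family of variables $Z$ satisfies $\mathbb E\max\{Z,-T^2\}\le-1$ and their positive parts have a uniformly bounded exponential moment, then $\mathbb Ee^{aZ}\le1-a/2$ for all small $a>0$, uniformly in the family.

*Step 1.* We claim that, for some large $T$, all $(1/T)$-chains with $\psi_0\ge T^3$ satisfy $\mathbb E\max\{\psi_T-\psi_0,-T^2\}\le-1$. Otherwise choose a violating chain for every large $T$. For $T\ge R$ we have

$$\sum_{t<T}\max\{\psi_{t+1}-\psi_t,-R\}\ge\max\{\psi_T-\psi_0,-T^2\},$$

which yields the second condition in Lemma 3.3(b). The sum $\Sigma$ of the positive parts of the increments has mean at most $CT$. Thus $-1\le CT-T^2\,\mathbb P(\psi_T-\psi_0<-T^2)$. With probability tending to one, we therefore have $\psi_t\ge\psi_T-\Sigma\ge T^3-2T^2$ for all $t\le T$. This contradicts Lemma 3.3(b) and proves the claim.

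Together with (4), the claim gives $\mathbb Ee^{a\psi_T}\le(1-a/2)e^{a\psi_0}+C$ for some $a>0$ and every starting point. Iterating, we find $\omega>0$ with $\mathbb Ee^{a\psi_t}\le Ce^{a(\psi_0-\omega t)^+}$. Hence, for all small $\delta$ and all $t$,

$$\mathbb E\big(\psi_t-(\psi_0-\omega t)^+\big)^+\le C.\tag{7}$$

*Step 2.* Let $C_1$ bound $\mathbb E\Delta_t^+$, and set $\kappa:=(C_1+1)/\omega$. It suffices to prove the claim of Step 1 with $\Lambda$ in place of $\psi$. Suppose again that there is a violating chain for every large $T$. Put $t_0:=\min\{T,\lceil\psi_0/\omega\rceil\}$. The variable

$$\sum_{t<t_0}\Delta_t^++\sum_{t_0\le t<T}\max\{\Delta_t,-R\}-\kappa\min\{\psi_0,\omega T\}+\kappa\big(\psi_T-(\psi_0-\omega T)^+\big)^+$$

is at least $\Lambda_T-\Lambda_0$, and it is at least $-T^2$ for large $T$. So its mean is at least $-1$. By (7) and the choice of $\kappa$,

$$\sum_{t_0\le t<T}\mathbb E\max\{\Delta_t,-R\}\ge t_0-C .$$

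The left side is at most $C_1(T-t_0)$, so $T-t_0\to\infty$. On the interval $t_0\le t<T$, the variables $\psi_t$ are tight by (7). As in Step 1, $\min_{t\le T}\Lambda_t\to\infty$ in probability. All conditions of Lemma 3.3(a) thus hold on this interval, a contradiction. □

We return to the game and obtain our first main result.

**Theorem 3.5** *Under Assumption 2.1, logit play has the following properties for every $\alpha\ge0$ and all revision probabilities.*

*(a) Every $\bar x\in X$ that is not a NoE has a neighbourhood which the play with small constant noise $\varepsilon$ leaves after an expected number of at most*

$$C\Big(\frac1\varepsilon+\log^+\frac{\varepsilon}{\min_i(b-Ax^0)_i}\Big)$$

*steps. In particular, every rest point is a NoE.*

*(b) If $\varepsilon_k\downarrow0$, $\varepsilon_{k+1}/\varepsilon_k\to1$ and $\sum_k\varepsilon_k=\infty$, then the probability that the play converges to a point that is not a NoE is zero.*

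**Proof.** Let $\bar x$ not be a NoE, and let $I$ be its active set. Put $c:=\Theta(\bar x)$ and $Y:=\{d\mid A_Id\le0,\ |d|_\infty\le1\}$. Then $g:=-\min_Yc^Td>0$. Take $\kappa$ and $T$ from Proposition 3.4. For small $\varrho>0$, the set $\bar x+\varrho Y$ is the intersection of $X$ with a box. Define

$$\mathcal N:=\{x\in X\mid |x-\bar x|_\infty<\varrho/2,\ c^T(x-\bar x)>-\varrho g/2\}.$$

Condition every response on remaining in the box. This increases the transition densities inside the box, and hence the probability of staying in $\mathcal N$. So it suffices to treat the conditioned play.

Start at a time $k_0$, put $k_j:=k_0+jT$, and let $\varepsilon:=\varepsilon_{k_j}$ during the $j$th block of $T$ steps. The points $(x^k-\bar x)/\varepsilon$ lie in $(\varrho/\varepsilon)Y$. In the variable $h=(y^\nu-x^\nu)/\varepsilon$, the negative logarithm of (3) has gradient $(\varepsilon/\varepsilon_k)[\Theta_\nu(y^\nu,x^{-\nu})+\alpha(y^\nu-x^\nu)]$. This is within $1/T$ of $c_\nu$ if $\varrho$ is small and $\varepsilon/\varepsilon_k$ is close to one. Fix such a $\varrho$. For small $\varepsilon$, respectively large $k_0$, each block is then a $(1/T)$-chain, and $\Lambda\ge\varrho g/(2\varepsilon)\ge T^3$ on $\mathcal N$.

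Let $V_j\ge0$ be the value of $\varepsilon\Lambda$ at time $k_j$. At a fixed point of the box, $\varepsilon\Lambda$ is nondecreasing in $\varepsilon$. Hence Proposition 3.4 and Jensen's inequality give

$$\mathbb E[V_{j+1}-V_j\mid\text{past}]\le-\varepsilon_{k_j}/2\qquad\text{if }x^{k_j}\in\mathcal N .$$

If $j^*$ is the first index with $x^{k_j}\notin\mathcal N$, we obtain $\mathbb E\sum_{j<j^*}\varepsilon_{k_j}\le2V_0$. This is the bound in (a). For $x^0=\bar x+\varepsilon d$ it is $O(1/\varepsilon)$, so $\bar x$ is not a rest point, by Markov's inequality.

In case (b) we get $j^*<\infty$ almost surely for every large $k_0$. Thus the play almost surely does not remain in $\mathcal N$ from some time on. Countably many such sets cover all points of $X$ that are not NoEs. □

## 4 Rest and Convergence at Normalized Equilibria

Let $x^*$ be a NoE with active set $I$, and define

$$\mathcal T:=\ker A_I,\qquad\mathcal S_\nu:=\ker A_{I\nu},\qquad\mathcal S:=\mathcal S_1\times\dots\times\mathcal S_N\subseteq\mathcal T .$$

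Thus $\mathcal S$ is spanned by the unilateral moves that keep the active constraints active.

**Assumption 4.1** *(a) The functions $\theta_\nu$ have Lipschitz continuous second derivatives near $x^*$.*

*(b) Some multiplier in (2) satisfies $\lambda_I>0$.*

*(c) The Jacobian $M:=\Theta'(x^*)$ satisfies $d^TMd>0$ for all nonzero $d\in\mathcal S$.*

The multiplier need not be unique. Condition (c) is void if $\mathcal S=\{0\}$, for example if the strategies are scalar and every player occurs in an active constraint.

In the proofs we take $x^*=0$ and write $A,\lambda$ for $A_I,\lambda_I$. Then $c:=\Theta(0)=-A^T\lambda$. Let $\mathcal H_\nu$ be the orthogonal complement of $\mathcal S_\nu$ in $\mathbb R^{n_\nu}$, and put $\mathcal H:=\prod_\nu\mathcal H_\nu$ and $\mathcal W:=\mathcal T\cap\mathcal H$. Then $\mathbb R^n=\mathcal S\oplus\mathcal W\oplus\mathcal T^\perp$.

We compare the play with a *reference chain* on $\mathcal K:=\{s\in\operatorname{range}A\mid s>0\}$. It chooses $\nu$, draws $u\in\mathcal H_\nu$ with density proportional to $e^{-c^Tu}$ on $\{Au\le s\}$, and moves to $s'=s-Au$. Since $A$ is injective on $\mathcal H_\nu$ and $\lambda>0$,

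$$c^Tu=\lambda^T(s'-s)\ge|u|/C-C|s|.\tag{8}$$

Let $P$ be the kernel of this chain, and let $\pi$ be the probability on $\mathcal K$ with density proportional to $e^{-\lambda^Ts}$. If $s$ has law $\pi$, then $s$ and $s'$ are independent and equally distributed given $\nu$ and their common fibre. In particular, the chain is reversible.

The reference chain is the slack of a $\delta$-chain, for every $\delta$, in the cone $\{v\in\mathcal H\mid Av\le0\}$. Here $\Lambda=\lambda^Ts+\kappa\psi$. Proposition 3.4 and (4) give, for every small $a>0$,

$$P^Te^{a\Lambda}\le(1-a/2)e^{a\Lambda}+C,\tag{9}$$

where $P^T$ is the $T$-step kernel. We use Harris' theorem in the following form [7]. Suppose that a kernel $\tilde P$ satisfies $\tilde PV\le\vartheta V+C$ with $V\ge1$ and $\vartheta<1$, and that $\tilde P(s,\cdot)$ dominates a fixed nonzero measure on $\{V\le R\}$ for some $R>2C/(1-\vartheta)$. Then $\tilde P$ has a unique invariant probability, and $\tilde P^tF$ converges geometrically to the mean of $F$ in the norm $\sup|F|/V$.

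The sublevel sets of $\Lambda$ are compact in $\mathcal K$. From any such set, a fixed ball can be reached by a fixed number of small moves of the players in turn, with densities bounded below. So the theorem applies to a power of $P^T$.

Call a function of $s$ *tempered* if it is $O(e^{a\Lambda})$ for every $a>0$. Call a function of a step tempered if it is bounded by a tempered function of $s$ plus one of $s'$. The move $u$ is tempered. Products of tempered functions are tempered, and so are their conditional means given $s$, by (4). For tempered $F(s)$, Harris' theorem shows that $\sum_{t\ge0}(P^tF-\pi(F))$ is a tempered solution $\chi$ of $\chi-P\chi=F-\pi(F)$.

By reversibility, $u$ has mean zero in the stationary chain. Hence there is a tempered $\chi:\mathcal K\to\mathcal W$ such that

$$z:=P_{\mathcal W}u+\chi(s')-\chi(s)\quad\text{satisfies}\quad\mathbb E[z\mid s]=0 .$$

Define the tempered matrix function $G(s):=\sum_\nu p_\nu\operatorname{Cov}(z,u\mid s,\nu)$, and let $L:=\pi(G)$.

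**Lemma 4.2** *The matrix $L$ is symmetric and positive semidefinite, and its range is $\mathcal W$.*

**Proof.** Let $s$ have law $\pi$. Given $\nu$ and the fibre, both $z$ and $u$ are differences of a function at the independent, equally distributed points $s'$ and $s$. Hence $L=\frac12\mathbb E[zu^T]$.

The vector $u-P_{\mathcal W}u=P_{\mathcal T^\perp}u$ is a linear function of $Au=s-s'$. Therefore $u-z=\Psi(s')-\Psi(s)$ for a tempered function $\Psi$. We have $\mathbb E[z\Psi(s)^T]=0$. Exchanging $s$ and $s'$ changes the sign of $z$, so also $\mathbb E[z\Psi(s')^T]=0$. Thus $L=\frac12\mathbb E[zz^T]$, whose range lies in $\mathcal W$.

Suppose that $w\in\mathcal W$ and $w^Tz=0$ almost surely. Consider the locally bounded function $F(v):=w^T(v+\chi(-Av))$ on $\{v\in\mathcal H\mid Av<0\}$. Its distributional derivatives along every $\mathcal H_\nu$ vanish, so it is constant almost everywhere. But $F(v+w)=F(v)+|w|^2$. Hence $w=0$. □

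By Assumption 4.1(c), there is a unique linear map $J:\mathcal W\to\mathcal T$ with $J\zeta-\zeta\in\mathcal S$ and $P_{\mathcal S}MJ\zeta=0$. Given $\varepsilon$, we describe a point $x$ by

$$\zeta:=P_{\mathcal W}x,\qquad y:=P_{\mathcal S}(x-J\zeta),\qquad s:=-Ax/\varepsilon .$$

Then $x=J\zeta+y+O(\varepsilon|s|)$. Put $l:=\log(1/\varepsilon)$. Given a constant $C_0$, call $x$ *$\varepsilon$-good* if $\Lambda(s)\le C_0l$ and $|y|\le\varepsilon^{0.31}$. The next lemma shows that good points remain good while $\zeta$ moves slowly.

**Lemma 4.3** *Let Assumption 4.1 hold and let $\omega\ge1$. There are $C_0$ and $\bar\alpha\ge0$, with $\bar\alpha=0$ if $\mathcal S=\{0\}$, such that the following holds for every $\alpha\ge\bar\alpha$ and all sufficiently small $\varepsilon$. Start at an $\varepsilon$-good point with $|\zeta|\le\varepsilon^{1/5}$, and make $K:=\lceil\varepsilon^{-1/2}\rceil$ steps with noise levels in $[\varepsilon-\varepsilon^{3/2},\varepsilon]$. Let $\zeta^+$ be the final value of $\zeta$. Then there is an event $\mathcal A$ of probability at least $1-\varepsilon^\omega$ such that:*

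*(a) on $\mathcal A$, all iterates are $O(\varepsilon^{1/5})$, the last one is $\varepsilon'$-good for all $\varepsilon'\in[\varepsilon/2,\varepsilon]$, and $|\zeta^+-\zeta|\le\varepsilon Kl^2$;*

*(b) $\mathbb E[(\zeta^+-\zeta)1_{\mathcal A}]=-\varepsilon K\big(LMJ\zeta+O(\varepsilon^{1/4})\big)$.*

**Proof.** We write $\tilde O(\varepsilon^\beta)$ for a quantity that is $O(\varepsilon^{\beta'})$ for every $\beta'<\beta$. Call a point *admissible* if $\Lambda(s)\le3C_0l$, $|y|\le\varepsilon^{0.3}$ and $|\zeta|\le2\varepsilon^{1/5}$. At such points $x=O(\varepsilon^{1/5})$, and tempered functions are $\tilde O(1)$.

*Step 1: One response from an admissible point.* Write the move as $\xi+\varepsilon u$ with $\xi\in\mathcal S_\nu$ and $u\in\mathcal H_\nu$. Its density is proportional to $e^{-\Phi(\xi,u)}$, where $\Phi$ is the convex function given by (3). The compression $M_\nu$ of $M$ to $\mathcal S_\nu$ is symmetric and positive definite. So $\varepsilon_k\Phi(\cdot,0)$ is uniformly strongly convex near zero. Its gradient is

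$$P_{\mathcal S_\nu}My+(M_\nu+\alpha)\xi+O(\varepsilon^{2/5}+|\xi|^2),$$

and hence its minimizer is $\xi^*=-(M_\nu+\alpha)^{-1}P_{\mathcal S_\nu}My+O(\varepsilon^{2/5})$.

Let $\Omega:=\{|\xi-\xi^*|\le\varepsilon^{1/3}\}\times\{|u|\le l^2,\ Au\le s\}$. On $\Omega$ the inactive constraints hold, and $x+\xi=J\zeta+O(\varepsilon^{0.3})$. Taylor's formula gives

$$\Phi(\xi,u)=\Phi(\xi,0)+c^Tu+(MJ\zeta)^Tu+\tilde O(\varepsilon^{0.3})\quad\text{on }\Omega.\tag{10}$$

Normalize $\Phi(\xi^*,0)=0$. By (8) and (10), we have $\Phi\ge l^2/C$ at the points of $\Omega$ with $|\xi-\xi^*|=\varepsilon^{1/3}$ or $|u|=l^2$. By convexity, the same bound holds at all feasible points outside $\Omega$. A contraction by the factor $\frac12$ towards $(\xi^*,0)$ shows that $\int e^{-\Phi/2}\le2^n\int e^{-\Phi}$. Thus $\Omega$ fails with probability at most $Ce^{-l^2/C}$, which is smaller than any power of $\varepsilon$. The same holds for the event $|u|>l^2$ in the reference chain.

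We may therefore condition every step on $\Omega$. By (10), the density of $u$ is then at most $1+o(1)$ times the reference density. Expanding the exponential, we find for every tempered function $F$ of a step that

$$\mathbb E[F\mid\text{past}]=\mathbb E_{\rm ref}[F\mid s]-\sum_\nu p_\nu\operatorname{Cov}_{\rm ref}(F,u\mid s,\nu)\,MJ\zeta+\tilde O(\varepsilon^{0.3}).\tag{11}$$

*Step 2: The points remain admissible.* Let $t^*$ be the first time of a point that is not admissible, or $K$ if this is smaller. A step changes $\zeta$ by $\varepsilon P_{\mathcal W}u$. So $\zeta$ moves by at most $\varepsilon Kl^2$ in total and does not violate its bound.

Fix a small $a>0$. By (4), (9) and the comparison of densities, there is a $\vartheta<1$ with

$$\mathbb E[e^{a\Lambda(s_t)};\,t\le t^*]\le C\vartheta^t\varepsilon^{-aC_0}+C.\tag{12}$$

Next, $y'=R_\nu y+O(\varepsilon^{1/3})$, where $R_\nu y:=y-(M_\nu+\alpha)^{-1}P_{\mathcal S_\nu}My$. In the norm $|y|_p^2:=\sum_\nu|y^\nu|^2/p_\nu$ we have, for each integer $j\ge1$ and $\alpha\to\infty$,

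$$\sum_\nu p_\nu|R_\nu y|_p^{2j}=|y|_p^{2j}-\frac{2j}\alpha|y|_p^{2j-2}\,y^TMy+O(\alpha^{-2})|y|_p^{2j}.$$

By Assumption 4.1(c), the random map $R_\nu$ is thus a contraction in $L^{2j}$ for large $\alpha$. Minkowski's inequality bounds the $L^{2j}$-norm of $y_t1_{t\le t^*}$ by $C\vartheta^t\varepsilon^{0.31}+C\varepsilon^{1/3}$, for some $\vartheta<1$. If $\mathcal S=\{0\}$, then $y=0$ and $\alpha$ is unrestricted.

Choose $C_0$ and $j$ large in terms of $\omega$, and apply Markov's inequality at each time. With probability $1-o(\varepsilon^\omega)$, all points are admissible, $\Lambda(s_K)\le C_0l/2$, and $|y_K|\le(\varepsilon/2)^{0.31}$. Let $\mathcal A$ be the event that this happens and that all moves lie in $\Omega$. Replacing $\varepsilon$ by $\varepsilon'$ at most doubles $\Lambda$, so (a) follows.

*Step 3: The mean displacement.* By (12), $\mathbb Ee^{a\Lambda(s_{t^*})}$ is bounded by a power of $1/\varepsilon$. Jensen's inequality then gives $\mathbb E|F(s_{t^*})|=\tilde O(1)$ for tempered $F$. We may replace $\zeta$ in (11) by its initial value. Summing (11) with $F=z$ yields

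$$\mathbb E\sum_{t<t^*}P_{\mathcal W}u_t=-\mathbb E\Big[\sum_{t<t^*}G(s_t)\Big]MJ\zeta+K\tilde O(\varepsilon^{0.3}).$$

Let $\chi_2$ be a tempered solution of $\chi_2-P\chi_2=G-L$. Summing (11) with the entries of $F=\chi_2(s')-\chi_2(s)$ yields

$$\mathbb E\sum_{t<t^*}G(s_t)=\mathbb E[t^*]\,L+K\tilde O(\varepsilon^{1/5}).$$

We have $\mathbb Et^*=K(1-O(\varepsilon))$ and $|\zeta|\le\varepsilon^{1/5}$. The complement of $\mathcal A$ contributes $K\tilde O(\varepsilon)$ to the first sum. Multiplication by $\varepsilon$ gives (b). □

We can now prove the converse of Theorem 3.5. The additional condition in part (b) follows from the second-order condition of [9, Assumption 4.1] when the latter holds with the positive sign.

**Theorem 4.4** *Let $x^*$ be a NoE at which Assumption 4.1 holds. Let $\alpha$ be sufficiently large (depending on $q$ in part (b)); if $\mathcal S=\{0\}$, any $\alpha\ge0$ is allowed.*

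*(a) The point $x^*$ is a rest point of logit play.*

*(b) Suppose also that $d^TMd>0$ for all nonzero $d\in\mathcal T$, and let $\varepsilon_k=\varepsilon_0(k+1)^{-q}$ with $0<q<1$. Then the play converges to $x^*$ with positive probability from every interior point. If it starts at time $k_0$ from the interior point $x^*+\varepsilon_{k_0}d$, with $d$ fixed, this probability tends to one as $k_0\to\infty$.*

**Proof.** Divide time into consecutive blocks as in Lemma 4.3. For block $i$, with initial noise $\varepsilon$, put $h_i:=\varepsilon K$ and $\sigma_i:=\varepsilon^{1/4}l^2$. In case (b) we have $k\varepsilon_k\to\infty$. So the noise changes by a factor $1-o(h_i)$ during a block, and the lemma applies.

The starting point $\varepsilon d$ is $\varepsilon$-good and has $\zeta=O(\varepsilon)$. Stop the process when $\mathcal A$ fails or when a block would start with $|\zeta|>\varepsilon^{1/5}$. On $\mathcal W$ use the inner product defined by the inverse of $L$, with norm $|\cdot|_L$. Then

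$$\langle\zeta,LMJ\zeta\rangle_L=\zeta^TMJ\zeta=(J\zeta)^TM(J\zeta).$$

The increment $w:=(\zeta^+-\zeta)1_{\mathcal A}$ satisfies $|w|^2\le Ch_i\sigma_i^2$. Expand $|\zeta+w|_L^{2j}$, and use Lemma 4.3(b) and Young's inequality. For every fixed integer $j\ge1$ this gives

$$\mathbb E|\zeta+w|_L^{2j}\le(1-\mu h_i)|\zeta|_L^{2j}+Ch_i\sigma_i^{2j}\tag{13}$$

with a constant $\mu\in\mathbb R$, which is positive in case (b).

(a) Take $\omega=1$. The first $t/\varepsilon$ steps form $O(\varepsilon^{-1/2})$ blocks, and the sum of their $h_i$ is bounded. By (13), the $2j$th moment of $\zeta$ on the event that the process has not stopped earlier is $O(\sigma_0^{2j})$. So the probability of stopping is at most

$$C\varepsilon^{-1/2}\big(\varepsilon+(\sigma_0\varepsilon^{-1/5})^{2j}\big),$$

which tends to zero for $j=6$. If the process does not stop, all iterates are $O(\varepsilon^{1/5})$.

(b) Take $\omega>1/q$ and $j>11/q$. Since $\sigma_{i+1}/\sigma_i=1-o(h_i)$, induction in (13) bounds the same moment by $C\sigma_i^{2j}$ for all $i$. The probability of ever stopping is at most $C\sum_{k\ge k_0}(\varepsilon_k^\omega+\varepsilon_k^{j/11})$, which tends to zero as $k_0\to\infty$. If the process never stops, then $x^k=O(\varepsilon_k^{1/5})$. These estimates are locally uniform in $d$.

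Finally, let $d:=x^0$ be any interior point. By convexity there is a $\vartheta<1$ with the following property: if $0<t\le1$ and $\vartheta t\le t'\le t$, then changing $td$ to $t'd$ block by block visits only interior points. Since $\varepsilon_k$ decays more slowly than any geometric sequence, $\varepsilon_kd$ lies in the support of $x^k$ for all large $k$. Together with the preceding paragraph, this proves convergence with positive probability. □

## 5 Characterization of the Logit Rule

We now allow a general model of errors. It is enough to specify it for linear costs.

**Definition 5.1** *Consider all pairs $(Q,c)$, in any dimension, such that $Q$ is a polyhedron with nonempty interior and $c^Ty$ has a nonempty bounded set of minimizers on $Q$. A* response rule *assigns to every such pair a probability measure $\mathcal R(Q,c)$ on the interior of $Q$ with the following properties:*

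*(a) $\mathcal R(Q+v,c)$ is the translate of $\mathcal R(Q,c)$ by $v$.*

*(b) For fixed $B$ and $c$, the measure $\mathcal R(\{h\mid Bh\le s\},c)$ is weakly continuous in $s>0$, and the mean of $|h|$ under it is at most $C(1+|s|)$, where $C$ may depend on $B$ and $c$.*

*At noise level $\varepsilon$, a player with feasible set $Q$ and cost vector $c$ chooses $\varepsilon y$, where $y$ has law $\mathcal R(Q/\varepsilon,c)$.*

The *logit rule* with precision $\beta>0$ has density proportional to $e^{-\beta c^Ty}$ on $Q$. Other response rules are the uniform law on the points whose cost is within one unit of the minimum, and the point mass at the centroid of that set.

A *linear game* has costs $\theta_\nu(x)=c_\nu^Tx^\nu$ and a cone $X=\{x\mid Ax\le0\}$ with an interior point. We call it *regular* if every $A_\nu$ has full column rank and $c=-A^T\lambda$ for some $\lambda>0$. The origin is then a NoE with equal weights, and it satisfies Assumption 4.1 with $\mathcal S=\{0\}$. We let all players use the same rule $\mathcal R$, and define rest points as before.

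Let $-\xi$ have law $\mathcal R((-\infty,0],-1)$. Thus $\xi>0$ is the margin left by a player who wants to increase a scalar variable up to a bound. We examine the rule in linear games of the following form, which we call *test games*.

- For each constraint $i$ there are $n_0$ *short players*. Each has a scalar variable with cost coefficient $-1$, which occurs only in constraint $i$, with coefficient $1/\lambda_i>0$.
- There are one or two further players, called *guests*.
- All players have the same revision probability $\varrho$, which tends to zero as $n_0\to\infty$.

The scaled slack $s=-Ax/\varepsilon$ is a Markov chain whose kernel does not depend on $\varepsilon$. A short player replaces $s_i$ by a copy of $\xi/\lambda_i$. Let $P_0$ be the kernel of a uniformly chosen short player, and let $\pi$ be the law of $(\xi_i/\lambda_i)_i$, with independent copies $\xi_i$ of $\xi$. For a guest $\nu$, let $P_\nu$ be the kernel and $v_\nu(s)$ the mean move in units of $\varepsilon$.

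**Lemma 5.2** *For small $\varrho$, the slack chain of a test game has a unique invariant law $\pi_\varrho$. The origin is a rest point if and only if $\pi_\varrho(v_\nu)=0$ for every guest $\nu$. For every $F$ with $|F(s)|\le C(1+|s|)$,*

$$\pi_\varrho(F)=\pi(F)+\varrho\sum_{\nu\ \rm guest}\ \sum_{t\ge0}(\pi P_\nu-\pi)(P_0^tF)+O(\varrho^2).\tag{14}$$

**Proof.** The kernel is $P=P_0+\varrho D$ with $D:=\sum_{\nu\ \rm guest}(P_\nu-P_0)$. A run of short players that refreshes all slacks produces the law $\pi$ from any state. So $P$ satisfies Doeblin's condition. It therefore has a unique invariant law, and the strong law of large numbers holds for integrable functions of a step, from every starting point [15, Chapters 16 and 17].

Under $P_0$, the mean of $\sum_is_i$ contracts by a fixed factor, up to an additive constant. By Definition 5.1(b), the same holds under $P$ for small $\varrho$. Hence $\pi_\varrho$ has a finite first moment.

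It follows that $x^k/(\varepsilon k)$ converges almost surely to the stationary mean move $\bar v$. For $x^0=\varepsilon d$, the law of the sequence $(x^k/\varepsilon)$ does not depend on $\varepsilon$. So the origin is a rest point exactly if $\bar v=0$. Stationarity gives $A\bar v=0$, and the short players of one constraint have equal mean moves. Thus $\bar v=0$ exactly if the guests' components $\varrho\,\pi_\varrho(v_\nu)$ vanish.

All kernels are bounded operators for the norm $\sup|F(s)|/(1+|s|)$. Let $\Pi F:=\pi(F)$. The probability that some slack has not been refreshed after $t$ steps of $P_0$ decays geometrically, and hence so does $\|P_0^t-\Pi\|$. So $\mathrm{Id}-P_0+\Pi$ has the inverse $Z=\mathrm{Id}+\sum_{t\ge1}(P_0^t-\Pi)$. From $\pi_\varrho(\mathrm{Id}-P+\Pi)=\pi$ and $\pi Z=\pi$ we obtain

$$\pi_\varrho=\pi\sum_{j\ge0}(\varrho DZ)^j .\tag{15}$$

The first two terms give (14). □

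The leading term of (14) already determines the rule on half-lines. The argument uses the classical fact that a law is determined by the means of its sample minima [3].

**Lemma 5.3** *If the origin is a rest point in every regular test game, then $\xi$ is exponentially distributed.*

**Proof.** Take $m$ constraints and $\lambda_i=1$. Let the only guest have a scalar variable with cost coefficient $-1$ that occurs in every constraint with coefficient $a>0$. The guest's mean move is

$$v(s)=a^{-1}\min_is_i-\mathbb E\xi .\tag{16}$$

The game is regular for $a=1/m$. Letting $\varrho\to0$ in Lemma 5.2 gives

$$m\,\mathbb E\min\{\xi_1,\dots,\xi_m\}=\mathbb E\xi=:1/\beta\qquad\text{for all }m\ge1.\tag{17}$$

With $f(t):=\mathbb P(\xi>t)$, this reads $\int_0^\infty f(t)^mdt=1/(\beta m)$. So the image of the measure $f(t)\,dt$ under $f$ has the same moments as $du/\beta$ on $[0,1]$, and the two measures coincide. Hence $\{t\ge 0\mid f(t)>u\}$ has length $\beta^{-1}\log(1/u)$ for $0<u<1$. Since $f$ is nonincreasing, $f(t)=e^{-\beta t}$. □

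Next we use the term of order $\varrho$. One guest faces an arbitrary linear program, and the drift of a second guest detects any deviation of the first from the logit law.

**Lemma 5.4** *Suppose that the origin is a rest point in every regular test game and that $\xi$ is exponential with mean one. Then $\mathcal R$ is the logit rule with precision one.*

**Proof.** Let $(Q,c)$ be a pair as in Definition 5.1. After a translation, $Q=\{h\mid Bh\le s\}$ with $s>0$, where $B$ has $m$ rows. Boundedness of the set of minimizers means that $-c$ lies in the interior of the cone generated by the rows of $B$. So $B$ has full column rank, and

$$\mathcal M:=\{\lambda>0\mid B^T\lambda=-c\}$$

is nonempty. Fix $\lambda\in\mathcal M$.

*Step 1.* Form a test game with constraints $0,1,\dots,m$ and $\lambda_0:=1$. The first guest has cost vector $c$, has the matrix $B$ in constraints $1,\dots,m$, and does not occur in constraint $0$. The second guest has a scalar variable with cost coefficient $-1$ and a column $(a_0,\dots,a_m)>0$ with $\sum_{i=0}^m\lambda_ia_i=1$. This game is regular.

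Now $\pi$ has density proportional to $\exp(-\sum_i\lambda_is_i)$. The second guest draws from the conditional law of $\pi$ along a line, so $\pi P_2=\pi$. Also, $v_2(s)=\min_{i\ge0}s_i/a_i-1$ has mean zero under $\pi$. Lemma 5.2 therefore shows that the finite signed measure

$$\Gamma:=\sum_{t\ge0}(\pi P_1-\pi)P_0^t$$

satisfies $\Gamma(v_2)=0$. This measure has total mass zero and does not depend on the $a_i$. By homogeneity, $\int\min_{i\ge0}(s_i/a_i)\,d\Gamma=0$ for all positive $a_0,\dots,a_m$.

The first guest neither changes $s_0$ nor reacts to it. Hence $\Gamma$ is the product of the exponential law of $s_0$ and a signed measure $\Gamma'$ of mass zero in $(s_1,\dots,s_m)$. Put $g(s):=\min_{i\ge1}s_i/a_i$. Integration over $s_0$ gives

$$\int\frac{1-e^{-a_0g}}{a_0}\,d\Gamma'=0\qquad\text{for all }a_0>0 .$$

By uniqueness of the Laplace transform, the image of $\Gamma'$ under $g$ is zero. In particular, $\Gamma'$ vanishes on $\{g>1\}=\{s_i>a_i,\ i=1,\dots,m\}$. These orthants determine a measure, so $\Gamma=0$. Therefore $\pi P_1-\pi=\Gamma-\Gamma P_0=0$.

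*Step 2.* Drop the coordinate $s_0$. We have shown that $P_1$ preserves the measure $e^{-\lambda^Ts}ds$ on $\{s>0\}$ for every $\lambda\in\mathcal M$. The kernel $P_1^*$ of the logit rule for $(B,c)$ does so too, and neither kernel depends on $\lambda$.

Let $F$ be bounded and continuous, and put $H:=P_1F-P_1^*F$. By Definition 5.1, $H$ is bounded and continuous, and it depends only on the projection of $s$ onto $\ker B^T=(\operatorname{range}B)^\perp$. For a fixed $\lambda\in\mathcal M$ and all small $\mu\in\ker B^T$ we have

$$\int_{s>0}H(s)\,e^{-\mu^Ts}e^{-\lambda^Ts}\,ds=0 .$$

Thus the projection of the measure $H(s)e^{-\lambda^Ts}ds$ onto $\ker B^T$ has a Laplace transform that vanishes near the origin. So this projection is zero. Since $H$ is a function of the projected point, $H=0$ almost everywhere, and everywhere by continuity. Hence $P_1=P_1^*$. As $B$ is injective, the law of the new slack determines the law of the response. □

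Combining these lemmas with Section 4 gives the characterization.

**Theorem 5.5** *For a response rule $\mathcal R$ in the sense of Definition 5.1, the following statements are equivalent:*

*(a) $\mathcal R$ is the logit rule with some precision $\beta>0$.*

*(b) In every regular linear game and for all revision probabilities, the normalized equilibrium $x^*=0$ is a rest point.*

*(c) The same holds for equal revision probabilities.*

**Proof.** The logit rule generates the play (3) with $\alpha=0$ and $\gamma_\nu=\beta$. So (a) implies (b) by Theorem 4.4(a), and (b) clearly implies (c). If (c) holds, then $\xi$ is exponential with some mean $1/\beta$, by Lemma 5.3. Multiplying the noise level by a constant does not change the rest points, so we may assume $\beta=1$. Lemma 5.4 now gives (a). □

## 6 Examples

Theorem 5.5 shows that other rules leave some normalized equilibria. Our first example shows that they can also rest at equilibria that are not normalized.

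**Example 6.1** Let $\mathcal R$ be a response rule whose margin $\xi$ is not exponential, such as either of the two alternatives named after Definition 5.1. By the proof of Lemma 5.3, (17) fails for some $m$. Thus

$$a^*:=\mathbb E\min\{\xi_1,\dots,\xi_m\}/\mathbb E\xi\ne1/m .$$

Consider the game from that proof, with $a$ in a small compact interval around $a^*$ that excludes $1/m$. By (14) and (16), $\pi_\varrho(v)$ has opposite signs at the endpoints if $\varrho$ is small. It is continuous in $a$, because the series (15) converges uniformly and its terms, applied to $v$, are continuous by dominated convergence. So it vanishes for some $a\ne1/m$, and the origin is then a rest point.

The origin is a GNE, since every player is at an upper bound. All players use the same rule, and yet the origin is not a NoE with equal weights. Indeed, the short players force all multipliers to equal one, whereas the guest requires their sum to be $1/a$.

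The second example shows that Theorem 3.5 does not extend to all convex constraints, even under the linear independence constraint qualification.

**Example 6.2** Two players choose $(a_\nu,z_\nu)\in\mathbb R^2$. Their costs and the shared constraint are

$$\theta_1=-2a_1-2z_1z_2,\qquad\theta_2=-a_2,\qquad s:=-a_1-a_2-\tfrac12(z_1+z_2)^2\ge0 .$$

Let $\gamma_1=\gamma_2=1$, $\alpha=0$ and $p_1=p_2=\frac12$. The origin is a GNE with the unique multipliers $\lambda^1=2$ and $\lambda^2=1$. So it is not a NoE with these weights.

Substituting $s$ for $a_\nu$ in (3) gives the responses explicitly. Player 1 draws an exponential $s$ with mean $\varepsilon/2$ and an independent $z_1\sim N(0,\varepsilon/2)$. Player 2 draws an exponential $s$ with mean $\varepsilon$ and an independent $z_2\sim N(-z_1,\varepsilon)$.

The conditional mean increment of $2a_1+s+z_1z_2$ is $s-\varepsilon+z_1^2+z_1z_2$ if player 1 moves, and the negative of this if player 2 moves. So this quantity is a martingale. From a start $\varepsilon d$, its increments have second moments $O(\varepsilon^2)$. By Doob's inequality, its largest absolute value over $t/\varepsilon$ steps tends to zero in probability. The same holds for $s$, $z_1$ and $z_2$ because of their exponential and Gaussian tails, and hence for $a_1$ and $a_2$. Thus the origin is a rest point of logit play.

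## 7 Final Remarks

For linear shared constraints, logit errors enforce Rosen's condition without prices, joint optimization or monotonicity, and the weights are the players' precisions. Within the class of Definition 5.1, no other law of errors keeps the play at all normalized equilibria of regular linear games.

We have not shown that the play converges almost surely: Theorem 3.5 restricts the possible limits, and Theorem 4.4 gives convergence with positive probability. Two further questions remain open. One is the behaviour at normalized equilibria without strict complementarity. The other, raised by Example 6.2, is to determine the nonlinear constraints for which Theorem 3.5 remains true.
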